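# Minimal Explanations from One Identity: A Short Proof for Self-Explainable GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Explainable Graph Neural Networks (SE-GNNs) predict from a subgraph that they also present as their explanation. Azzolin et al. (2025) proved that an idealized SE-GNN has minimal true risk exactly when these subgraphs are Minimal Explanations (MEs), the smallest subgraphs that retain the predicted label. Their proof treats two families of objectives and two implications. We obtain the whole theorem from one identity, in which the cross-entropy is the constraint defining an ME and the regularizer is a positive multiple of the size. The same identity shows that perfect accuracy follows from optimality, and gives an almost-sure version for general data distributions.

## 1. Introduction

A ***Self-Explainable GNN*** (SE-GNN) works in two stages. An ***explanation extractor*** selects a subgraph of the input, and a ***classifier*** labels that subgraph. Training combines a prediction loss with a regularizer based on either sparsity (Lin et al., 2020) or the Information Bottleneck (IB) (Miao et al., 2022; 2023; Chen et al., 2024).

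Which subgraphs does such training favor? The main theorem of Azzolin et al. (2025, Theorem 3.2) answers that, under idealized assumptions, they are the ***Minimal Explanations*** (MEs). This theorem is what makes their subsequent results about MEs apply to SE-GNNs.

The original proof is elementary. It first reduces the sparsity objective to a prediction loss plus a size term. It then proves each implication by minimizing these two terms in turn, moving between the classifier and the composed model as needed. Finally, it reduces the IB objective to the same form. We keep the observation that hard scores turn the regularizer into a count, and replace the remaining steps with one identity.

**Contributions.** In this note, we:

- Prove the theorem by writing the objective in a form whose minimizers are the MEs by definition. Both objectives and both implications are handled at once.
- Show that perfect accuracy is a consequence of optimality, and extend the result to general distributions.
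- Make explicit what "minimal true risk" means, with examples showing why the conventions are needed.

## 2. Preliminaries

Instances are finite graphs $G=(V,E)$, possibly with features, and subgraphs of instances are again instances. We write $\mathbf 1[\cdot]$ for the indicator of a condition, and set $0\log 0=0$ and $-\log 0=+\infty$.

**Self-explainable GNNs.** We work in the setting of Azzolin et al. (2025). An SE-GNN is a composition $g=f\circ q$ of an extractor $q$ and a classifier $f$. The extractor gives each edge $e$ a score $p_e$. It is ***hard*** if every score is either $1$ (the edge is kept) or a baseline $b$ (the edge is dropped). The kept edges determine the subgraph $q(G)$.

Throughout, $R\subseteq G$ ranges over the finitely many subgraphs that can be selected in this way, and $|R|$ is the number of kept edges. As in the original work, expressivity is unrestricted, so any choice of one subgraph per instance is a hard extractor.

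**Training objectives.** Selecting $R$ on an instance $G$ with true label $Y$ costs

$$
\ell(G,R)=\mathcal L\big(f(R),Y\big)+\sum_{e\in E}\varphi(p_e). \tag{1}
$$

Here $\mathcal L$ is the cross-entropy, that is, minus the logarithm of the probability that the prediction assigns to $Y$. Table 1 gives the per-edge penalty $\varphi$. The hyper-parameters are non-degenerate: $\lambda_1>0$ and $0<r<1$.

| Group | Penalty $\varphi(p)$ | $b$ | $\varphi(b)$ | $\varphi(1)$ |
|---|---|---|---|---|
| Sparsity (GISST, SMGNN) | $\frac{\lambda_1}{\lvert E\rvert}p+\frac{\lambda_2}{\lvert E\rvert}\big(p\log p+(1-p)\log(1-p)\big)$ | $0$ | $0$ | $\frac{\lambda_1}{\lvert E\rvert}$ |
| IB (GSAT, LRI, GMT) | $\lambda_1\big(p\log\frac pr+(1-p)\log\frac{1-p}{1-r}\big)$ | $r$ | $0$ | $\lambda_1\log\frac1r$ |

*Table 1.* **Dropped edges are free, and kept edges have a common positive cost.** The objectives are those of Azzolin et al. (2025, Table 1), and the last two columns follow by substitution. On an edgeless graph the sum in (1) is empty, and we take the normalizer to be $1$.

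**Minimal true risk.** The classifier $f$ is fixed, and the minimum is over hard extractors. The original statement names no data distribution, so we cover both of its natural readings.

- *Instance-wise:* $q(G)$ minimizes $\ell(G,\cdot)$ for every $G$. This is the sense in which the original proof argues.
- *In expectation:* $q$ minimizes $\sum_G P(G)\,\ell(G,q(G))$, where every instance has $P(G)>0$ and the minimum is finite. Section 4 shows that this reading needs both conditions.

## 3. Why are SE-GNN Explanations Minimal?

We first recall the explanations in question.

**Definition 3.1** (Minimal Explanations; Azzolin et al., 2025). Given a classifier $g$ and an instance $G$, call $R\subseteq G$ *label-preserving* if $g(R)=g(G)$. The set $\mathrm{ME}(g(G))$ consists of the label-preserving subgraphs of smallest size.

The theorem makes two idealizations besides hardness. The classifier $f$ is the ***ground truth classifier***: it returns the true label of every graph. The composed model $g$ has ***perfect predictive accuracy***: it does so too.

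**Theorem 3.2** (Azzolin et al., 2025). *Suppose that $f$ is the ground truth classifier, $q$ is hard, and $g=f\circ q$ has perfect predictive accuracy. For either objective in Table 1, $g$ has minimal true risk if and only if $q(G)\in\mathrm{ME}(g(G))$ for every instance $G$.*

*Proof.* The hypotheses say that $g=f$ and $Y=g(G)$. The prediction $f(R)$ is a label, so it assigns probability $\mathbf 1[g(R)=g(G)]$ to $Y$. As only kept edges are penalized, (1) becomes

$$
\ell(G,R)=-\log\mathbf 1\big[g(R)=g(G)\big]+\varphi(1)\,|R|. \tag{2}
$$

This is finite exactly on the label-preserving subgraphs, which include $q(G)$ because $g(q(G))=f(q(G))=g(G)$. On those subgraphs it equals $|R|$ times the constant $\varphi(1)>0$. Its minimizers are therefore exactly $\mathrm{ME}(g(G))$, which proves the instance-wise statement.

The statement in expectation follows because the sum is minimal exactly when every term is. Termwise minima give the least sum, and a non-minimal term of a convergent sum can be lowered by changing $q$ on that instance alone. ∎

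The identity shows that the two terms of the objective never compete. The first says which subgraphs are admissible, and the second ranks them by size. This is why the magnitude of $\lambda_1$ plays no role.

Theorem 3.2 is now fully proved. The rest of this section records what else the argument gives.

**Remark 3.3.** The hypotheses can be varied in three ways.

1. *Accuracy comes for free.* Without assuming $g=f$, identity (2) holds with $f$ in place of $g$. Provided $G$ itself can be selected, some subgraph has finite cost. Hence $g$ has minimal true risk if and only if $q(G)\in\mathrm{ME}(f(G))$ for all $G$, and this condition forces $g=f$.
2. *Infinite costs are optional.* One may prefer to compare $q$ only with other perfectly accurate extractors. Then only label-preserving subgraphs occur, and the first term of (1) is the constant $\mathcal L(Y,Y)$. The proof then works for any finite non-negative prediction loss, such as a clipped cross-entropy.
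3. *Other penalties and scores are allowed.* We used only that $\varphi(b)=0<\varphi(1)$. Node scores work in the same way, with $|R|$ counting nodes. If features are masked too, the penalty is a weighted count of kept edges and features, and the theorem holds with that count as the size.

Continuous features lead to distributions under which individual graphs have probability zero. In that case "every" becomes "almost every", as we prove in Appendix A.

**Proposition 3.4.** *Under the hypotheses of Theorem 3.2, let $P$ be any distribution for which the least expected risk is finite. Then $g$ attains that risk if and only if $q(G)\in\mathrm{ME}(g(G))$ for $P$-almost every $G$.*

## 4. The Conventions Cannot be Dropped

Three examples show that the conventions of Section 2 are required by the statement itself. All use graphs without features.

**Instances of probability zero.** Let $f$ test whether a graph has an edge, and give the triangle probability zero. Let $q$ keep the whole triangle and return an ME on every other graph. Then $g$ is perfectly accurate and has minimal expected risk, although the MEs of the triangle are single edges.

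**Infinite risk.** Let $f$ test whether a graph has a cycle, and use the IB objective. Give every graph positive probability, and give the cycle $C_n$ probability at least $a/n^2$ for all $n\ge3$ and some $a>0$. The only label-preserving subgraph of $C_n$ is $C_n$ itself. Every extractor therefore has risk at least

$$
\lambda_1\log(1/r)\sum_{n\ge3}\frac an=\infty .
$$

So even the extractor that keeps all edges has minimal risk, although the MEs of $K_4$ are triangles. This cannot happen with the sparsity objective, under which an accurate model has risk at most $\lambda_1$.

**Restricted extractors.** Let $f$ again test for an edge. A deterministic permutation-equivariant extractor scores the three edges of a triangle equally. If it is hard and $g$ is accurate, it keeps all three, so it does not return an ME. Xu et al. (2026) study this symmetry obstruction in general.

## 5. Related Work

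**Characterizing SE-GNN explanations.** The notion of ME, Theorem 3.2, and the values of both regularizers on hard scores are due to Azzolin et al. (2025). Theirs is the only earlier proof we know, and their proof sketch already contains the idea of minimizing size among label-preserving subgraphs. Our contribution is to express that idea as the identity (2). This removes the separate implications, and also accounts for competing extractors that give up accuracy to save edges.

**Jointly trained classifiers.** When the classifier is optimized too, a selector can encode the label in an otherwise uninformative selection (Jethani et al., 2021). Azzolin et al. (2026) show that SE-GNNs can attain optimal true risk in this way. That paper also describes hard extractors for both objectives through a single baseline score, as we do.

**Standard techniques.** Writing a constraint as a penalty with values $0$ and $+\infty$ is customary in convex analysis (Rockafellar, 1970). Minimizing a risk one input at a time is the usual argument for the optimality of the Bayes classifier (Devroye et al., 1996). Our proofs invoke no result from any of the works cited.

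## 6. Conclusion and Limitations

With a ground truth classifier and hard scores, the SE-GNN objective is the optimization problem that defines MEs, with its constraint written as a penalty. The characterization of Azzolin et al. (2025) follows by reading off the minimizers.

**Limitations.** The original proof was already elementary, so the gain lies in length and logical structure. We also inherit its idealizations. The result does not cover soft scores, classifiers whose confidence varies across subgraphs, or the outcome of gradient-based training.

## Impact Statement

This note simplifies the proof of a known result about idealized models. It offers no guarantee that the explanations of a deployed SE-GNN are minimal or trustworthy.

## A. Proofs

### A.1. Proof of Proposition 3.4

**Assumptions.** For the expectations to be defined, we take $f$, the extractors, and the operation of selecting a given set of edges to be measurable.

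*Proof.* Fix an order on the edge subsets of each underlying graph, and let $q^*(G)$ be the first subset that minimizes $\ell(G,\cdot)$. This compares finitely many measurable functions, so $q^*$ is measurable. It is optimal on every instance, so it attains the least expected risk, which is finite.

The excess risk of $q$ is therefore

$$
\mathbb E_{G\sim P}\big[\ell(G,q(G))-\ell(G,q^*(G))\big].
$$

The integrand is non-negative, and by (2) it vanishes exactly when $q(G)\in\mathrm{ME}(g(G))$. A non-negative random variable has mean zero if and only if it vanishes almost surely, which gives the claim. ∎
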